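# A short proof of the Kum–Lim theorems on penalized complementarity functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Kum and Lim proved that the penalized natural residual and Fischer–Burmeister functions are complementarity functions on every symmetric cone, and that the merit function of the former has bounded level sets when the problem is monotone and strictly feasible. We derive these results from one observation: on the cone, the residual and the penalty term have nonnegative inner product. The trace inequality behind the original proof is not needed. Under the same hypotheses, we obtain an explicit bound on the level sets of both merit functions.

**Keywords** Complementarity functions · Merit functions · Level sets · Euclidean Jordan algebras

**Mathematics Subject Classification** Primary: 90C33

## 1 Introduction

Penalized complementarity functions (C-functions) were studied by Chen, Chen and Kanzow [2] for the nonnegative orthant and by Chen, Sun and Sun [3] for second-order cones. The construction adds a positive multiple of $x_+y_+$ to the Fischer–Burmeister function or to the natural residual. Kum and Lim [7] showed that both sums are C-functions on an arbitrary symmetric cone [7, Theorems 3.4 and 3.6]. Their main result [7, Theorem 4.7] states that the merit function of the penalized natural residual has bounded level sets for every monotone, strictly feasible symmetric cone complementarity problem (SCCP).

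The difficulty is that the product of two elements of the cone may lie outside the cone, so it is not clear that the residual and the penalty cannot cancel. In [7] this is dealt with twice. Exact cancellation is excluded by squaring an equation and inverting a multiplication operator. Cancellation at infinity is excluded by the inequality $\operatorname{tr}|a+b|\le\operatorname{tr}|a|+\operatorname{tr}|b|$. That inequality is deduced from Baes's theorem on convex spectral functions (see [1]) or, for simple algebras, from a Horn–Schur convexity theorem. A companion paper [6] treats the level sets of the penalized Fischer–Burmeister function by means of another trace inequality. Li, Wang and Wei [8] later obtained the C-function property and coercivity for a class containing both functions.

In this note a difference of squares excludes both kinds of cancellation, for both functions. It shows that, on the cone, the penalty term is no larger in norm than the penalized function. A general pair $(x,y)$ is handled by comparison with $(x_+,y_+)$. The three theorems of [7] then follow in full, together with the Fischer–Burmeister version of the level set theorem. From Jordan theory we use only the spectral theorem, the associativity of the inner product and the self-duality of the cone.

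## 2 Euclidean Jordan algebras

Let $V$ be a Euclidean Jordan algebra of rank $r$, with commutative product $xy$, identity $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(xy)$. Let $\overline\Omega$ be its cone of squares and $\Omega$ the interior of that cone. We write $x\preceq y$ when $y-x\in\overline\Omega$. The following facts can be found in [4, Chapters II and III].

* *Associativity:* $\langle xy,z\rangle=\langle y,xz\rangle$ for all $x,y,z\in V$.
* *Self-duality:* $\overline\Omega$ is a closed convex self-dual cone. In particular, $\langle x,y\rangle\ge0$ for $x,y\succeq0$.
* *Spectral theorem:* each $x$ can be written as $\sum_{i=1}^r\lambda_ic_i$, where the $\lambda_i$ are real and the $c_i$ are idempotents of trace one with sum $e$ and $c_ic_j=0$ for $i\neq j$. We have $x\succeq0$ exactly when all $\lambda_i\ge0$, and then $x$ has a unique square root $x^{1/2}\succeq0$.

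It follows that $\|e\|=\sqrt r$ and that $\|x\|\le\langle x,e\rangle$ for $x\succeq0$. Put $x_\pm=\sum_i\max\{\pm\lambda_i,0\}c_i$. Then
$$x=x_+-x_-,\qquad |x|:=(x^2)^{1/2}=x_++x_-,\qquad x_+x_-=0 .$$

The next lemma is well known. Parts (i) and (ii) come from Moreau's decomposition (see also [5, Proposition 6]). Part (iii) is the square root case of the Löwner–Heinz inequality [9], and is needed only for the Fischer–Burmeister function.

**Lemma 2.1** *Let $x,y\in V$.*

(i) *$\|x_+-y_+\|\le\|x-y\|$.*

(ii) *If $x,y\succeq0$ and $\langle x,y\rangle=0$, then $xy=0$.*

(iii) *If $y\succeq0$ and $x^2\preceq y^2$, then $x\preceq y$.*

*Proof* Suppose that $u=p-q$ with $p,q\succeq0$ and $\langle p,q\rangle=0$. Then $\langle u-p,v-p\rangle=-\langle q,v\rangle\le0$ for all $v\succeq0$, so $p$ is the metric projection of $u$ onto $\overline\Omega$. In particular, this projection is the map $u\mapsto u_+$, which is therefore nonexpansive. This proves (i). In (ii) we obtain $x=[x-y]_+$ and $y=[x-y]_-$, whence $xy=0$.

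For (iii), put $d=x-y$. Since $x^2-y^2=d(d+2y)$ and $dd_+=(d_+)^2$,
$$0\ge\langle x^2-y^2,d_+\rangle=\langle d+2y,(d_+)^2\rangle\ge\operatorname{tr}\big((d_+)^3\big).$$
Hence $d_+=0$. □

## 3 Complementarity functions on symmetric cones

Given $F:V\to V$, the SCCP asks for an $x$ such that $x$ and $y=F(x)$ satisfy
$$x\succeq0,\qquad y\succeq0,\qquad\langle x,y\rangle=0.\tag{3.1}$$
A *C-function* is a map $V\times V\to V$ whose zeros are exactly the pairs satisfying (3.1). The natural residual and the Fischer–Burmeister function are
$$\begin{aligned}
m(x,y)&=x-[x-y]_+=y-[y-x]_+=\tfrac12\,(x+y-|x-y|),\\
f(x,y)&=x+y-(x^2+y^2)^{1/2}.
\end{aligned}$$
Fix any $\alpha>0$ and define the penalized functions
$$\phi(x,y)=m(x,y)+\alpha x_+y_+,\qquad\psi(x,y)=f(x,y)+\alpha x_+y_+ .$$
The functions $\phi_\lambda$ and $\psi_\lambda$ of [7], where $0<\lambda<1$, are $\lambda\phi$ and $\lambda\psi$ with $\alpha=(1-\lambda)/\lambda$. The function $\phi_p$ of [7] is $\phi$ with $\alpha=1$.

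We start with the key observation.

**Lemma 3.1** *If $a,b\succeq0$, then $\alpha\|ab\|\le\|\phi(a,b)\|$ and $\alpha\|ab\|\le\|\psi(a,b)\|$.*

*Proof* Taking a difference of squares gives
$$ab=m(a,b)\,\frac{a+b+|a-b|}{2}=f(a,b)\,\frac{a+b+(a^2+b^2)^{1/2}}{2}.$$
So if $w$ is either $m(a,b)$ or $f(a,b)$, then $ab=ws$ for some $s\succeq0$, and
$$\langle w,ab\rangle=\langle w^2,s\rangle\ge0 .$$
Therefore $\|w+\alpha ab\|^2\ge\alpha^2\|ab\|^2$. □

**Proposition 3.2** *For all $x,y\in V$,*
$$\max\{\|x_-\|,\|y_-\|\}\le\|\phi(x,y)\|,\qquad\alpha\|x_+y_+\|\le3\|\phi(x,y)\| .$$

*Proof* We have $m(x,y)\preceq x$ and $\langle x_+y_+,x_-\rangle=\langle y_+,x_+x_-\rangle=0$. Hence
$$\langle\phi(x,y),x_-\rangle\le\langle x,x_-\rangle=-\|x_-\|^2.\tag{3.2}$$
The Cauchy–Schwarz inequality gives $\|x_-\|\le\|\phi(x,y)\|$, and the bound for $y_-$ follows by symmetry.

By Lemma 2.1(i), the first expression for $m$ is nonexpansive in $y$ and the second is nonexpansive in $x$. Replacing $(x,y)$ by $(x_+,y_+)$ leaves the penalty term unchanged. So Lemma 3.1 yields
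$$\alpha\|x_+y_+\|\le\|\phi(x_+,y_+)\|\le\|\phi(x,y)\|+\|x_-\|+\|y_-\|\le3\|\phi(x,y)\|.\qquad\square$$

The same two steps work for $\psi$. The next proposition is not used in any of the results about $\phi$.

**Proposition 3.3** *For all $x,y\in V$,*
$$\max\{\|x_-\|,\|y_-\|\}\le\|\psi(x,y)\|,\qquad\alpha\|x_+y_+\|\le5\|\psi(x,y)\| .$$

*Proof* Put $z=(x^2+y^2)^{1/2}$ and $z_0=((x_+)^2+(y_+)^2)^{1/2}$, so that $z^2-z_0^2=(x_-)^2+(y_-)^2$. By Lemma 2.1(iii), $x,y,z_0\preceq z$. Thus $f(x,y)\preceq x$ and $f(x,y)\preceq y$, and the first inequality follows as in (3.2).

Since $\langle z-z_0,z_0\rangle\ge0$, we have
$$\|z-z_0\|^2\le\langle z-z_0,z+z_0\rangle=\|x_-\|^2+\|y_-\|^2 .$$
Also $\psi(x_+,y_+)-\psi(x,y)=x_-+y_-+(z-z_0)$. So Lemma 3.1 yields
$$\alpha\|x_+y_+\|\le\|\psi(x_+,y_+)\|\le\|\psi(x,y)\|+2\|x_-\|+2\|y_-\|\le5\|\psi(x,y)\|.\qquad\square$$

**Theorem 3.4** *For every $\alpha>0$, both $\phi$ and $\psi$ are C-functions.*

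*Proof* If either function vanishes at $(x,y)$, the corresponding proposition gives $x_-=y_-=0$ and $xy=0$, so (3.1) holds. Conversely, (3.1) implies $x_+y_+=xy=0$ by Lemma 2.1(ii). Then $(x-y)^2=x^2+y^2=(x+y)^2$ with $x+y\succeq0$, so $m(x,y)=f(x,y)=0$ as well. □

*Remark 3.5* Theorem 3.4 is [7, Theorems 3.4 and 3.6]. The first inequality of Proposition 3.2 is [7, Proposition 3.3], which follows [3, Proposition 2.4]. The pairing with $x_-$ in (3.2) is borrowed from the proof of [7, Theorem 3.6], whose authors credit an unpublished note of Xin Chen.

For scalars, the identities in Lemma 3.1 are the familiar $ab=\min\{a,b\}\max\{a,b\}$ and the usual rationalization of the Fischer–Burmeister function. A related factorization is used in [7], but only at zeros of $\phi$ and $\psi$. The step added here is to pair the identity with the residual, which gives an estimate at every point.

## 4 Boundedness of level sets

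The map $F$ is *monotone* if $\langle x-x',F(x)-F(x')\rangle\ge0$ for all $x,x'\in V$. The SCCP is *strictly feasible* if $F(\hat x)\in\Omega$ for some $\hat x\in\Omega$. We can now prove the main theorem, for which $\hat x\in\overline\Omega$ is enough.

**Theorem 4.1** *Let $F:V\to V$ be monotone, and suppose that $\hat y=F(\hat x)\in\Omega$ for some $\hat x\succeq0$. Then for all $\alpha>0$ and $C\ge0$ the level set*
$$\{x\in V:\|\phi(x,F(x))\|\le C\}$$
*is bounded. More precisely, if $\mu>0$ is the least eigenvalue of $\hat y$, then every point of this set satisfies*
$$\|x\|\le C+\frac1\mu\left(\frac{3\sqrt r\,C}{\alpha}+(\|\hat x\|+C)(\|\hat y\|+C)\right).\tag{4.1}$$
*The same holds for $\psi$, with $5$ in place of $3$.*

*Proof* Let $x$ lie in the level set and put $y=F(x)$. By Proposition 3.2,
$$\|x_-\|\le C,\qquad\|y_-\|\le C,\qquad\langle x_+,y_+\rangle=\langle x_+y_+,e\rangle\le3\sqrt r\,C/\alpha .$$
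Put $u=\hat x+x_-\succeq0$ and $v=\hat y+y_-\succeq\mu e$. Monotonicity gives
$$0\le\langle x-\hat x,y-\hat y\rangle=\langle x_+-u,y_+-v\rangle .$$
Expanding and using $\langle u,y_+\rangle\ge0$, we obtain
$$\mu\|x_+\|\le\langle x_+,v\rangle\le\langle x_+,y_+\rangle+\langle u,v\rangle\le\frac{3\sqrt r\,C}{\alpha}+(\|\hat x\|+C)(\|\hat y\|+C).$$
Since $\|x\|\le\|x_+\|+C$, this proves (4.1). For $\psi$, use Proposition 3.3 instead. □

Taking $C=0$ and applying Theorem 3.4, we recover [7, Corollary 4.8].

**Corollary 4.2** *Under the hypotheses of Theorem 4.1, every solution $x$ of the SCCP satisfies $\|x\|\le\|\hat x\|\,\|\hat y\|/\mu$.*

*Remark 4.3* The case of $\phi$ with $\alpha=1$ and $\hat x\in\Omega$ gives [7, Theorem 4.7]. For earlier level set results on $\psi$, see [6, 8]. Testing monotonicity against a strictly feasible point is standard; it appears in [3, Lemma 3.1] and [7, Lemma 4.2]. Keeping track of $\mu$ makes the subsequence arguments of [7, Lemmas 4.1 and 4.2] unnecessary.

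## 5 Concluding remarks

Beyond the basic facts of Section 2, the proof of the main theorem of [7] now consists of Lemma 3.1, Proposition 3.2 and one application of monotonicity. It uses no convexity theorem for spectral functions, no majorization and no limiting argument. The C-function property, which has a separate proof in [7], is read off from the same proposition.

The estimate obtained is also stronger than the one in [7], since it controls the norm of $x_+y_+$ and not only its trace. By the triangle inequality, Propositions 3.2 and 3.3 give
$$\|m(x,y)\|\le4\|\phi(x,y)\|,\qquad\|f(x,y)\|\le6\|\psi(x,y)\|\qquad(x,y\in V).$$
Hence any upper bound on the distance to the solution set by a multiple of $\|m\|$ or $\|f\|$ carries over to the corresponding penalized function, at the cost of a factor independent of $V$ and $\alpha$. We have not tried to optimize these constants.

## References

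1. Baes, M.: Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras. Linear Algebra Appl. **422**, 664–700 (2007)
2. Chen, B., Chen, X., Kanzow, C.: A penalized Fischer–Burmeister NCP-function. Math. Program. **88**, 211–216 (2000)
3. Chen, X.D., Sun, D., Sun, J.: Complementarity functions and numerical experiments on some smoothing Newton methods for second-order-cone complementarity problems. Comput. Optim. Appl. **25**, 39–56 (2003)
4. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Clarendon Press, Oxford (1994)
5. Gowda, M.S., Sznajder, R., Tao, J.: Some P-properties for linear transformations on Euclidean Jordan algebras. Linear Algebra Appl. **393**, 203–232 (2004)
6. Kum, S., Lim, Y.: Coercivity and strong semismoothness of the penalized Fischer–Burmeister function for the symmetric cone complementarity problem. J. Optim. Theory Appl. **142**, 377–383 (2009)
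7. Kum, S., Lim, Y.: Penalized complementarity functions on symmetric cones. J. Glob. Optim. **46**, 475–485 (2010)
8. Li, Y.M., Wang, X.T., Wei, D.Y.: A new class of complementarity functions for symmetric cone complementarity problems. Optim. Lett. **5**, 247–257 (2011)
9. Lim, Y.: Applications of geometric means on symmetric cones. Math. Ann. **319**, 457–468 (2001)
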